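\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{A short proof of false discovery rate control for
covariance-adjusted mirror testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding school districts whose achievement gaps widened in every year
amounts to selecting mean vectors that are positive in every coordinate.
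\citet{gang2026} proposed a mirror procedure for this task. Their main
theorem bounds its false discovery rate by the target level $q$ in finite
samples, conditionally on the masked data used for ranking. We prove this
theorem by one change of variables. Moving the ``$+1$'' in the selection
rule from the numerator to the denominator defines a set of controls.
After a false discovery is reflected, this set contains it and is at most
$q$ times as large as the original selection, and the likelihood has not
decreased. Integration then gives the theorem. No martingale, family of
leave-one-out thresholds, or conditional distribution is needed. The same
argument covers elliptical errors and correlations up to $1/2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An achievement gap that grows year after year is harder to detect than one
that grows overall. \citet{gang2026} looked for such gaps in 5,600 U.S.
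school districts. Each district supplies a vector of correlated estimates
of annual changes, and its null hypothesis is that at least one true change
is nonpositive. Their procedure uses reflections to divide districts into
candidates and controls. It learns a ranking with these labels hidden and
cuts off the ranking by the knockoff+ rule of \citet{barber2015}. Their
main result, Theorem~3.1 of that paper, is that the false discovery rate
(FDR; \citealp{benjamini1995}) is controlled in finite samples for every
ranking learned in this way.

There are two standard routes to such a result. Both start from the
conditional law of the labels given the masked data. \citet{barber2015}
construct a reverse supermartingale, apply optional stopping, and evaluate
a binomial expectation. When the null labels have unequal probabilities, as
they do here, a further reduction is needed \citep{barber2019,lei2018}.
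\citet{barber2020} avoid martingales by changing one label at a time. They
introduce a leave-one-out threshold for each hypothesis, exchange the two
values of its label inside a conditional expectation, and prove a lemma
showing that the relevant thresholds coincide. The proof of
\citet{gang2026} is of this second kind, and these two proofs are the
closest to ours. \citet{zhang2026} takes the same route for dependent and
conservative signs.

Related devices appear elsewhere. \citet{soloff2026} flips single signs to
bound the boundary FDR of a different selection rule. For conformal
e-values, \citet{lee2024} use a modified threshold for each test point,
which has its offset in the denominator and agrees with the original
threshold when that point is selected.

In this paper, we keep the idea of changing one unit at a time, which we
owe to \citet{barber2020}, and remove the steps that surround it. We write
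down a single auxiliary threshold that refers to no particular district.
Reflecting any selected district turns the actual threshold into this one.
We apply the reflection to the data themselves, so the law of the labels is
never computed. The theorem is then the integral of a pointwise inequality.

The proof is self-contained and gives the full statement, including the
conditional bound, a target level chosen from the masked data, and tied
scores. It also shows that the assumptions on the errors can be weakened.
The other theorems of \citet{gang2026} concern the choice of a good ranking
and are not revisited.

Section~\ref{sec:formulation} sets out the testing problem.
Section~\ref{sec:selection} describes the procedure and states the results,
and Section~\ref{sec:discussion} compares the argument with the earlier
one. All proofs are in Appendix~\ref{app:proofs}.

\section{Problem formulation}
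\label{sec:formulation}

For districts $i=1,\ldots,m$, we observe independent vectors
\begin{equation}
 X^{(i)}\sim\mathcal N_d\bigl(\Delta^{(i)},\Sigma^{(i)}\bigr).
 \label{eq:model}
\end{equation}
The means are fixed and unknown. Each $\Sigma^{(i)}$ is known and positive
definite, with
\begin{equation}
 \Sigma^{(i)}_{jk}\le0\qquad(j\ne k).
 \label{eq:sign}
\end{equation}
Let $\mathcal C=(0,\infty)^d$. The null districts form the set
$\mathcal H_0=\{i:\Delta^{(i)}\notin\mathcal C\}$. For any data-dependent
set $S$ of districts, write
\[
 \FDP(S)=\frac{|S\cap\mathcal H_0|}{|S|\vee1},
 \qquad \FDR(S)=\E\{\FDP(S)\}.
\]

\section{Mirror selection and its FDR guarantee}
\label{sec:selection}

Section~\ref{sec:construction} recalls the reflections and the masking of
\citet{gang2026}. Section~\ref{sec:rule} gives their rule, our auxiliary
threshold, and the theorem. Section~\ref{sec:weaker} relaxes the model.

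\subsection{Reflections and masking}
\label{sec:construction}

With $e_j$ the $j$th coordinate vector, the $j$th reflection for district
$i$ is the linear map
\begin{equation}
 R^{(i)[j]}x=x-\frac{2x_j}{\Sigma^{(i)}_{jj}}\,\Sigma^{(i)}e_j,
 \qquad x\in\R^d.
 \label{eq:reflection}
\end{equation}
We need three of the properties observed by \citet{gang2026}. Each is
verified directly in Appendix~\ref{app:reflection}.

\begin{proposition}
\label{prop:reflection}
Under \eqref{eq:model} and \eqref{eq:sign}, the following hold for all $i$
and $j$.
\begin{enumerate}
\item[(a)] The map $R^{(i)[j]}$ is its own inverse and preserves Lebesgue
measure.
\item[(b)] If $\Delta^{(i)}_j\le0$ and $x\in\mathcal C$, the density of
$X^{(i)}$ is at least as large at $R^{(i)[j]}x$ as at $x$.
\item[(c)] The cones
$\mathcal C,R^{(i)[1]}\mathcal C,\ldots,R^{(i)[d]}\mathcal C$ are pairwise
disjoint.
\end{enumerate}
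\end{proposition}

Part (c) serves only to make the next definition unambiguous.

\begin{definition}
\label{def:mask}
District $i$ is a \emph{candidate} if $X^{(i)}\in\mathcal C$, and a
\emph{control} if $X^{(i)}\in R^{(i)[j]}\mathcal C$ for some $j$. Its
\emph{masked vector} is $Z^{(i)}=R^{(i)[j]}X^{(i)}$ if it is a control, and
$Z^{(i)}=X^{(i)}$ in all other cases. Candidates and controls together form
the \emph{eligible set} $\mathcal I=\{i:Z^{(i)}\in\mathcal C\}$.
\end{definition}

Let $\mathcal M$ be the sigma-field generated by
$Z=(Z^{(1)},\ldots,Z^{(m)})$. \citet{gang2026} generate $\mathcal M$ from
$\mathcal I$, the lists
$(Z^{(i)},R^{(i)[1]}Z^{(i)},\ldots,R^{(i)[d]}Z^{(i)})$ for
$i\in\mathcal I$, and the observations of the other districts. Since the
covariance matrices are constants, these data and $Z$ determine each other,
and the two definitions agree.

\subsection{The selection rule and an auxiliary threshold}
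\label{sec:rule}

Let the scores $a^{(i)}\in[0,\infty)$ and the level $q\in(0,1)$ be
$\mathcal M$-measurable, that is, Borel functions of $Z$. Write $N_+(t)$
and $N_-(t)$ for the numbers of candidates and of controls with score at
least $t$, and put $\mathcal T=\{a^{(i)}:i\in\mathcal I\}$. With
$\min\varnothing=\infty$, the procedure is
\begin{equation}
 T=\min\Bigl\{t\in\mathcal T:\frac{1+N_-(t)}{N_+(t)\vee1}\le q\Bigr\},
 \qquad
 \widehat S=\{\text{candidates }i:a^{(i)}\ge T\}.
 \label{eq:rule}
\end{equation}
For the analysis, move the added one to the denominator and collect the
controls:
\begin{equation}
 T_*=\min\Bigl\{t\in\mathcal T:\frac{N_-(t)}{1+N_+(t)}\le q\Bigr\},
 \qquad
 S_*=\{\text{controls }i:a^{(i)}\ge T_*\}.
 \label{eq:auxiliary}
\end{equation}

\begin{theorem}
\label{thm:fdr}
Assume \eqref{eq:model} and \eqref{eq:sign}. For all mean vectors, all
finite nonnegative $\mathcal M$-measurable scores, and every
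$\mathcal M$-measurable $q\in(0,1)$, almost surely
\begin{equation}
 \E\{\FDP(\widehat S)\mid\mathcal M\}
 \le q\,\E\{\FDP(S_*)\mid\mathcal M\}\le q.
 \label{eq:fdr}
\end{equation}
Hence $\FDR(\widehat S)\le q$ for a constant level $q$.
\end{theorem}

The outer inequality in \eqref{eq:fdr} is Theorem~3.1 of \citet{gang2026}.

A small example shows how $S_*$ is used. Take $q=1/2$ and six eligible
districts in decreasing order of score, with labels $(+,+,-,+,+,-)$, where
$+$ marks a candidate. Rule \eqref{eq:rule} cuts after the fifth district,
with ratio $(1+1)/4$, and selects four districts. Reflecting district~2
gives $(+,-,-,+,+,-)$. Rule \eqref{eq:rule} now selects nothing. Rule
\eqref{eq:auxiliary}, however, cuts at the old position with the old ratio,
$2/(1+3)$. Its set $S_*=\{2,3\}$ contains the reflected district and has
size $4q$.

\subsection{Weaker assumptions on the errors}
\label{sec:weaker}

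Normality and condition \eqref{eq:sign} enter only through
Proposition~\ref{prop:reflection}. This yields an extension, which is not
needed for Theorem~\ref{thm:fdr}. Put
\begin{equation}
 Q^{(i)}(x)=(x-\Delta^{(i)})^{\mathsf T}(\Sigma^{(i)})^{-1}(x-\Delta^{(i)}),
 \qquad
 r^{(i)}_{jk}=\frac{\Sigma^{(i)}_{jk}}
                   {(\Sigma^{(i)}_{jj}\Sigma^{(i)}_{kk})^{1/2}}.
 \label{eq:quadratic}
\end{equation}

\begin{proposition}
\label{prop:extension}
Let the $X^{(i)}$ be independent with densities $g^{(i)}(Q^{(i)}(x))$,
where each $g^{(i)}$ is nonincreasing and may be unknown, and each
$\Sigma^{(i)}$ is known and positive definite. If $r^{(i)}_{jk}\le1/2$ for
all $i$ and all $j\ne k$, the conclusions of
Proposition~\ref{prop:reflection} and Theorem~\ref{thm:fdr} hold. If some
$r^{(i)}_{jk}$ with $j\ne k$ exceeds $1/2$, the cones in
Proposition~\ref{prop:reflection}(c) are not disjoint.
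\end{proposition}

This covers multivariate $t$ errors. It also covers differences between $d$
treatment means and a shared baseline mean, all estimated independently
with equal precision, for which every correlation is $1/2$.

\section{Discussion}
\label{sec:discussion}

After treating the reflections, the proof of \citet{gang2026} has three
steps. It first derives the conditional probabilities of the labels and
their conditional independence. It next defines a threshold for each null
district and factors a conditional expectation. It then compares these
thresholds in pairs, shows that they agree on a random set of controls, and
sums over that set.

When that set is nonempty, the common threshold is the $T_*$ of
\eqref{eq:auxiliary}. Defining $T_*$ directly leaves no thresholds to
compare, and the final sum is bounded because $\FDP(S_*)$ is a proportion.
Comparing two values of the joint density replaces both conditional
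calculations. The argument also explains the added one in \eqref{eq:rule}:
it counts the false discovery itself, which becomes a control when
reflected.

The method is not tied to Gaussian reflections. For knockoff statistics
$W_i$, take the signs as labels and $|W_i|$ as scores. Changing the sign of
a null $W_i$ preserves the joint law, so the argument of
Appendix~\ref{app:fdr}, with this law in place of Lebesgue measure and
$f=1$, also gives the knockoff+ bound of \citet{barber2015}. Two questions
remain for the mirror procedure. Correlations above $1/2$ call for a
different masking, and our argument does not address estimated
correlations.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:reflection}}
\label{app:reflection}

\begin{proof}
Drop the superscripts, and put $c=2x_j/\Sigma_{jj}$ and
$y=Rx=x-c\Sigma e_j$.

(a) Since $y_j=-x_j$, a second reflection adds $c\Sigma e_j$ back. Thus
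$R^2=I_d$, and so $|\det R|=1$.

(b) The density is a decreasing function of the quadratic form $Q$ in
\eqref{eq:quadratic}. Since $c>0$,
\[
 Q(y)-Q(x)=-2c(x_j-\Delta_j)+c^2\Sigma_{jj}=2c\Delta_j\le0.
\]

(c) If $x\in\mathcal C$, then $y_j<0$ and $y_k=x_k-c\Sigma_{kj}>0$ for
$k\ne j$. The $d+1$ cones therefore lie in different orthants.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}
\label{app:fdr}

\begin{proof}
Regard every quantity as a function of the data
$\bx=(x^{(1)},\ldots,x^{(m)})$, and let $f$ be the joint density. Fix
$i\in\mathcal H_0$ and a coordinate $j$ with $\Delta^{(i)}_j\le0$. Let
$\by$ be $\bx$ with $x^{(i)}$ replaced by $R^{(i)[j]}x^{(i)}$.

Suppose that $i\in\widehat S(\bx)$. Then $f(\bx)\le f(\by)$ by
Proposition~\ref{prop:reflection}(b). Passing from $\bx$ to $\by$ turns
district $i$ from a candidate into a control. It leaves $Z$ unchanged, and
hence also the scores, $\mathcal T$, and $q$. So for every $t\le a^{(i)}$,
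\[
 N_-(t;\by)=1+N_-(t;\bx),\qquad 1+N_+(t;\by)=N_+(t;\bx).
\]
For these $t$, the ratio in \eqref{eq:auxiliary} at $\by$ equals the ratio
in \eqref{eq:rule} at $\bx$. Since $T(\bx)\le a^{(i)}$, it follows that
$T_*(\by)=T(\bx)$. Therefore
\[
 i\in S_*(\by),\qquad
 |S_*(\by)|=1+N_-(T(\bx);\bx)\le q\,|\widehat S(\bx)|.
\]

Let $w$ be the indicator of an event in $\mathcal M$, and thus a function
of $Z$. We have shown that
\[
 w(\bx)\,\frac{\mathbf1\{i\in\widehat S(\bx)\}}{|\widehat S(\bx)|\vee1}\,
 f(\bx)
 \;\le\;
 w(\by)\,q(\by)\,\frac{\mathbf1\{i\in S_*(\by)\}}{|S_*(\by)|\vee1}\,f(\by)
\]
when $i\in\widehat S(\bx)$, and otherwise the left side is zero. The map
$\bx\mapsto\by$ preserves Lebesgue measure by
Proposition~\ref{prop:reflection}(a). Integrating over $\bx$ and then
summing over $i\in\mathcal H_0$ gives
\[
 \E\{w\,\FDP(\widehat S)\}\le\E\{w\,q\,\FDP(S_*)\}.
\]
Since the event was arbitrary and $\FDP(S_*)\le1$, this proves
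\eqref{eq:fdr}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:extension}}
\label{app:extension}

\begin{proof}
The proofs of Proposition~\ref{prop:reflection}(a) and (b) apply as before,
because the density is a nonincreasing function of $Q$. For (c), drop the
index $i$ and use the coordinates $u_k=x_k/\Sigma_{kk}^{1/2}$. The $j$th
reflection sends $u$ to the vector $v$ with $v_k=u_k-2r_{jk}u_j$. If
$u\in\mathcal C$, then $v_j=-u_j<0$, and $r_{jk}\le1/2$ gives $v_k>-u_j$
for $k\ne j$. Thus $v\notin\mathcal C$, and $j$ is the position of its
unique smallest coordinate. This proves (c). Appendix~\ref{app:fdr} uses
only (a)--(c) and independence, so \eqref{eq:fdr} follows.

If $r_{jk}>1/2$, take $v_j=v_k=-1$ and all other coordinates equal to $3$.
The $j$th and $k$th reflections both send $v$ into $\mathcal C$, so $v$
lies in two of the cones.
\end{proof}

\end{document}
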